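# The Price of a Top-k Threshold: Limits of Affine and Polynomial Mismatch Loss under Gaussian Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To select the $k$ best of $I$ items from ratings and pairwise comparisons, Goldberger and Rudi (2026a) bound the expected opportunity cost (EOC) by a mismatch loss, measured against a threshold that is affine in the utilities. This paper asks how much a better threshold could gain. We define efficiency as the share of the decay exponent of EOC that the bound retains as a Gaussian belief concentrates. Affine thresholds have worst-case efficiency exactly $1/2$. The allocation policy inherits this loss: if the belief update is consistent and gains precision at the Fisher rate, there are instances on which posterior EOC decays at no more than $1/2+\varepsilon$ times the optimal rate. We then find the polynomial degree needed for a better worst case. For independent beliefs, which ratings produce from an independent prior, degree two gives exactly $8/9$. Once comparisons are added, degree two gives only $1/2$, degree three gives strictly more, and a degree independent of the pool size gives $1-\varepsilon$. Under arbitrary correlation, degree of order $\log\min(k,I-k)$ is necessary and sufficient for any fixed efficiency strictly between $1/2$ and $1$.

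## 1. Introduction

This paper studies a decision-maker who must choose $k$ of $I$ items and can buy noisy ratings and comparisons of them. The choice is graded by its expected opportunity cost, the expected utility lost relative to the true top $k$. EOC involves order statistics of correlated variables, which makes it an awkward guide to the next evaluation.

Goldberger and Rudi (2026a), henceforth GR, replace EOC with *mismatch loss*. This charges selected items for falling below a threshold and unselected items for exceeding it. Every threshold gives an upper bound on EOC with one term per item, and the threshold may depend on the unknown utilities. GR ask which tractable random threshold is best, and they characterize the best affine one. Their Surrogate Allocation (SA) policy greedily shrinks the resulting bound. They prove that SA is consistent but give no rate.

We determine what the affine restriction costs and how much a polynomial threshold can recover. As a Gaussian belief concentrates, EOC and its bound both decay exponentially, and we call the ratio of their exponents the *efficiency*. At efficiency $1/2$, the bound needs twice as much data as EOC to reach a small target. Table 1 shows that the answer depends on how the items are correlated, and therefore on the type of evaluation used.

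**Table 1.** Worst-case efficiency over Gaussian beliefs. The middle columns range over all $I$ and $k$. In the last column, $\varepsilon\in(0,1/2)$ is fixed.

| Beliefs | Affine | Quadratic | Cubic | Degree needed for $1-\varepsilon$ |
|---|---|---|---|---|
| Independent prior, ratings | $1/2$ | $8/9$ | $\ge 8/9$ | bounded |
| Independent prior, ratings and comparisons | $1/2$ | $1/2$ | $>1/2$ | bounded |
| Arbitrary covariance | $1/2$ | $1/2$ | $1/2$ | $\Theta(\log\min(k,I-k))$ |

A loose bound could still lead to good allocations, so we also examine SA itself. Suppose the belief update is consistent and gains precision at the Fisher rate. For all costs and accuracies, we construct an open set of utility vectors on which the posterior EOC of SA decays at no more than $1/2+\varepsilon$ times the optimal rate.

The closest earlier result is in Goldberger and Rudi (2026b). For independent items that are sampled directly, they prove that a policy with a constant threshold attains at least half the optimal posterior rate. Russo (2020) proved guarantees of this kind for $k=1$, and rate-optimal allocation goes back to Glynn and Juneja (2004). Our affine guarantee concerns the bound, and it holds for every covariance matrix. Our other results identify when one half can be exceeded. Bounds that sum over misordered pairs, as in Gao and Chen (2015), are a different family, to which our lower bounds do not apply.

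Constant-threshold bounds appear in Lai and Robbins (1976) and Rockafellar and Uryasev (2000). A random threshold is a decision rule in the sense of Ben-Tal et al. (2004). Bertsimas and Goyal (2012) study the limits of affine rules, and Bertsimas et al. (2011) and Bampou and Kuhn (2011) develop polynomial rules. Here a single scalar rule must fit between two groups of constraints, and this structure yields sharp constants.

Our approach is geometric. The exponent of the bound is set by the largest ellipsoid on which a threshold can stay between the selected and unselected items. For affine thresholds we use the averaging argument familiar from the theorems of Jung and Kirszbraun. The resulting factor $1/\sqrt2$ also arises in a related problem, the joint measurement of two quantum observables (Busch et al. 2013). For comparisons we use the contraction property of electrical networks (Beurling and Deny 1958). For arbitrary correlation we count dimensions, as in Cover (1965). The obstruction there resembles the failure of polynomial approximation in Hilbert space (Nemirovskii and Semenov 1973).

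We define efficiency in §2, treat affine thresholds and SA in §3, and treat higher degrees in §4. Open questions are in §5, and the Appendix contains the proofs.

## 2. Model and objective

### 2.1. Evaluations and beliefs

The items have utilities $\theta\in\mathbb R^I$, and $1\le k<I$. An evaluation is a pair $(i,j)$ with $0\le j<i\le I$. It is a rating against a known level $\theta_0$ if $j=0$, and a comparison otherwise. It costs $r_{ij}>0$ and favors $i$ with probability $\Phi(\beta_{ij}(\theta_i-\theta_j))$. The pair $(r_{ij},\beta_{ij})$ equals $(r_0,\beta_0)$ for ratings and $(r_1,\beta_1)$ for comparisons, where $\beta_0,\beta_1\in(0,1]$. The Fisher information of the evaluation is

$$
\iota_{ij}(\theta)=\beta_{ij}^2\,\chi\big(\beta_{ij}(\theta_i-\theta_j)\big),\qquad \chi(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}.
$$

As in GR, the decision-maker holds a Gaussian belief $p=N(\mu,\Sigma)$ with $\Sigma$ positive definite. We call $p$ *independent* if $\Sigma$ is diagonal. Writing $e_0=0$, we call $p$ a *network belief* if

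$$
\Sigma^{-1}=\sum_{0\le j<i\le I}\tau_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad \tau_{ij}\ge0. \tag{1}
$$

Starting from an independent prior, the Laplace approximation, expectation propagation and Gaussian variational inference all return network beliefs. Each log-concave likelihood factor adds a nonnegative amount to one weight $\tau_{ij}$. With ratings alone, the belief stays independent.

### 2.2. Efficiency of a threshold family

Let $A$ be the set of $k$ items with the largest means and $B$ its complement. We assume $\min_A\mu_i>\max_B\mu_j$. Then

$$
\mathrm{EOC}(p)=\mathbb E_p\Big[\max_{|S|=k}\sum_{i\in S}\theta_i-\sum_{i\in A}\theta_i\Big].
$$

The mismatch loss of a threshold $a:\mathbb R^I\to\mathbb R$ is

$$
\mathcal M(\theta;a)=\sum_{i\in A}(a(\theta)-\theta_i)^++\sum_{j\in B}(\theta_j-a(\theta))^+.
$$

For $d\ge1$, let $M_d(p)$ be the infimum of $\mathbb E_p\mathcal M(\theta;a)$ over polynomials $a$ of degree at most $d$. Lemma 1 of GR gives $\mathrm{EOC}(p)\le M_d(p)$. With $p^{(n)}=N(\mu,\Sigma/n)$, the *efficiency of degree $d$* is

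$$
\rho_d(p)=\lim_{n\to\infty}\frac{\log M_d(p^{(n)})}{\log \mathrm{EOC}(p^{(n)})}.
$$

The threshold is reoptimized for every $n$. We write $\rho_d^{\rm ind}$ and $\rho_d^{\rm net}$ for the infima of $\rho_d(p)$ over independent and network beliefs, with $I$ and $k$ unrestricted.

To compute the efficiency, write $\theta_\ell=\mu_\ell+\langle x_\ell,\xi\rangle$, where the $x_\ell$ are the rows of $\Sigma^{1/2}$. A threshold *separates at radius $\lambda$* if

$$
\max_{j\in B}\theta_j\le a(\theta)\le\min_{i\in A}\theta_i\qquad\text{whenever }|\xi|\le\lambda.
$$

Let $z_d=z_d(\mu,\Sigma)$ be the supremum of the radii at which some polynomial of degree at most $d$ separates. It satisfies $0<z_d\le z$, where

$$
z=z(\mu,\Sigma)=\min_{i\in A,\,j\in B}\frac{\mu_i-\mu_j}{\sigma_{ij}},\qquad \sigma_{ij}^2=(e_i-e_j)^\top\Sigma(e_i-e_j).
$$

**Lemma 1.** *For every belief, $\mathrm{EOC}(p^{(n)})=e^{-nz^2/2+o(n)}$ and $M_d(p^{(n)})=e^{-nz_d^2/2+o(n)}$. Hence $\rho_d(p)=z_d^2/z^2$.*

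## 3. Affine thresholds

### 3.1. The bound

**Theorem 1.** *Every Gaussian belief has $\rho_1(p)\ge1/2$. Moreover, $\rho_1^{\rm ind}=\rho_1^{\rm net}=1/2$.*

When $k=1$, the leading item's utility can serve as the threshold, so $\rho_1(p)=1$. The loss arises when several items on each side of the cutoff can move separately, because an affine threshold cannot follow all of them.

### 3.2. The policy

In each round, SA computes an affine threshold that attains $M_1$. It holds this threshold and the means fixed, and it picks the evaluation whose expected covariance reduction lowers the loss most per unit cost. Appendix B gives the formula.

Consider a run at a fixed utility vector $\theta$ with no budget limit. After $t$ rounds, let $p_t=N(\mu_t,\Sigma_t)$ be the belief, $N_{ij}(t)$ the number of evaluations of $(i,j)$, and $C_t$ the amount spent. Set $\mu_{t,0}=\theta_0$.

**Assumption 1.** *Along the run:*

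1. *The means are bounded. For every comparison, and for every rating conducted infinitely often, $\mu_{t,i}-\mu_{t,j}\to\theta_i-\theta_j$ and $\sigma_{t,ij}\to0$.*
2. *Each $p_t$ is a network belief with $\tau_{ij}(t)=\iota_{ij}(\theta)N_{ij}(t)+o(t)$.*

The first part says that the run is consistent. The second says that precision accumulates at the Fisher rate. For the Laplace approximation with an independent prior, the second follows from the first by the law of large numbers.

For sampling intensities $\omega_{ij}>0$ with $\sum r_{ij}\omega_{ij}=1$, let

$$
J(\omega)=\sum\omega_{ij}\,\iota_{ij}(\theta)(e_i-e_j)(e_i-e_j)^\top.
$$

Under Assumption 1, sampling with these intensities makes posterior EOC decay at rate $z(\theta,J(\omega)^{-1})^2/2$ per unit cost. The optimal rate $\Gamma^*(\theta)$ is the supremum of this quantity over $\omega$.

**Theorem 2.** *Fix any $r_0,r_1,\beta_0,\beta_1,\theta_0$ and $\varepsilon>0$. There are $I$, $k$ and a nonempty open set $\Theta\subset\mathbb R^I$ such that every run of SA with $\theta\in\Theta$ that satisfies Assumption 1 has*

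$$
\liminf_{t\to\infty}\frac{-\log\mathrm{EOC}(p_t)}{C_t}\le\Big(\frac12+\varepsilon\Big)\Gamma^*(\theta).
$$

**Proof idea.** We place one large cluster just above the cutoff, one just below it, and a single item far below. Under any allocation, the clusters limit the affine bound to about half the optimal rate. Suppose EOC decayed faster. The distant item would then make a negligible contribution to the bound, and SA would stop evaluating it. Its remaining uncertainty would keep EOC from decaying at that rate.

GR's knowledge gradient endgame, with SA as its fallback, does not repair this. Under Assumption 1, the effect of one outcome on any difference of means tends to zero (GR, Lemma 3). All knowledge gradient scores are therefore eventually zero, and the fallback makes every choice.

## 4. Polynomial thresholds

### 4.1. Ratings only

For independent items, adding one parameter to a constant threshold recovers most of the loss.

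**Theorem 3.** *We have $\rho_2^{\rm ind}=8/9$. For every independent belief, efficiency at least $8/9$ is attained by a threshold of the form*

$$
a(\theta)=q+c\Big[\sum_{j\in B}\frac{(\theta_j-\mu_j)^2}{\Sigma_{jj}}-\sum_{i\in A}\frac{(\theta_i-\mu_i)^2}{\Sigma_{ii}}\Big],\qquad c>0. \tag{2}
$$

Threshold (2) rises when an unselected item deviates from its mean and falls when a selected item does. In the worst case, no other quadratic improves on it.

### 4.2. Ratings and comparisons

Comparisons defeat this construction. Suppose each selected item has been compared many times with its own unselected partner, so that the two move together. The threshold must rise when any pair rises and fall when any pair falls. A quadratic form responds identically to the two movements, and a linear term cannot follow many pairs at once.

**Theorem 4.** *For network beliefs:*

1. *$\rho_2^{\rm net}=1/2$.*
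2. *$\rho_3^{\rm net}>1/2$.*
3. *$\rho_d^{\rm net}\to1$ as $d\to\infty$.*

Parts 2 and 3 are uniform in $I$, $k$ and the evaluation history. Both rest on the next lemma. For a set $S$ of items and $h\in\mathbb R^S$, let $\eta_S(h)$ be the shortest vector $\eta$ for which $\langle x_\ell,\eta\rangle-h_\ell$ is constant over $\ell\in S$. This vector exists and is linear in $h$.

**Lemma 2.** *For a network belief, if $|h_i-h_j|\le K|\langle x_i-x_j,\xi\rangle|$ for all $i,j\in S$, then $|\eta_S(h)|\le K|\xi|$.*

The lemma lets us apply a nonlinear function to all the utilities at once without losing a factor that grows with their number.

### 4.3. Arbitrary correlation

GR also allow correlated priors, such as those built from item features. For general covariance matrices, no fixed degree improves on the affine worst case. Let $\bar k=\min(k,I-k)$.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$.*

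1. *There is a constant $K_\varepsilon$ such that, whenever $\bar k\ge K_\varepsilon^{\,d}$, some Gaussian belief has $\rho_d(p)\le1/2+\varepsilon$.*
2. *There is an absolute constant $C$ such that every Gaussian belief has $\rho_d(p)\ge1-\varepsilon$ for $d\ge C\varepsilon^{-4}\log(2\bar k)$.*

Thus guaranteeing efficiency $0.51$ takes the same order of degree as guaranteeing $0.99$.

## 5. Concluding remarks

In the worst case over Gaussian beliefs, GR's affine threshold is as efficient as any polynomial of fixed degree. Doing better uniformly in the pool size requires structure in the covariance. From an independent prior, ratings allow an improvement at degree two, and ratings combined with comparisons first allow one at degree three.

Several questions remain open. Our proof of Theorem 4 gives neither the value of $\rho_3^{\rm net}$ nor a rate of convergence in $d$. Theorem 2 shows that SA can lose a factor approaching two, but we have not shown that it never loses more. Finally, our results concern concentrated beliefs and posterior EOC. They do not determine performance at small budgets or on average over the prior.

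## Appendix A. Proofs of Lemma 1 and Theorem 1

We use two conventions throughout the Appendix.

First, multiplying $\mu$ or $\Sigma$ by a positive constant changes neither the efficiency nor the class of a belief. We may therefore set $z=1$ and still choose the unit of utility.

Second, some examples have singular covariance. Increasing $\Sigma$ in the semidefinite order enlarges the ellipsoid on which a threshold must separate, so it cannot increase $z_d$. Since $z$ is continuous in $\Sigma$, an upper bound on $z_d/z$ passes to small positive definite enlargements, with arbitrarily small error.

**Proof of Lemma 1.** The opportunity cost lies between the maximum and the sum of $(\theta_j-\theta_i)^+$ over $i\in A$ and $j\in B$. Gaussian tail estimates give the first claim.

If a polynomial of degree at most $d$ separates at radius $\lambda$, its loss is at most a constant times $(1+|\xi|)^d\mathbf 1\{|\xi|>\lambda\}$. Under $\xi\sim N(0,\mathrm{Id}/n)$, this has expectation $e^{-n\lambda^2/2+o(n)}$.

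Now let $\lambda>z_d$. On the finite-dimensional space of polynomials of degree at most $d$, consider

$$
a\mapsto\int_{|\xi|\le\lambda}\mathcal M(\theta;a)\,d\xi.
$$

This map is continuous, and it is positive because no $a$ separates. It is coercive because $\mathcal M\ge|a|-2\max_\ell|\theta_\ell|$. Its minimum $c$ is therefore positive, and $M_d(p^{(n)})\ge c\,(n/2\pi)^{I/2}e^{-n\lambda^2/2}$. ∎

**Proof of Theorem 1.** Set $z=1$. The threshold $q+\langle y,\xi\rangle$ separates at radius $\lambda$ exactly when

$$
\lambda|x_i-y|\le\mu_i-q\quad(i\in A),\qquad \lambda|x_j-y|\le q-\mu_j\quad(j\in B). \tag{A.1}
$$

Some $q$ satisfies (A.1) exactly when

$$
F_\lambda(y):=\max_{i\in A}(\lambda|x_i-y|-\mu_i)+\max_{j\in B}(\lambda|x_j-y|+\mu_j)\le0.
$$

The minimum of $F_\lambda$ is attained in the convex hull of the $x_\ell$ and is continuous in $\lambda$. It therefore equals zero at $\lambda=z_1$. Fix this $\lambda$, a minimizer $y$ and the corresponding $q$. Write $v_\ell=x_\ell-y$, $\sigma_\ell=|v_\ell|$ and $g_\ell=|\mu_\ell-q|$. Then

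$$
g_\ell\ge\lambda\sigma_\ell\ \text{ for all }\ell,\qquad |v_i-v_j|\le g_i+g_j\ \text{ for }i\in A,\ j\in B. \tag{A.2}
$$

Call $\ell$ *tight* if $g_\ell=\lambda\sigma_\ell$. Both $A$ and $B$ contain a tight item. If a tight item has $\sigma_\ell=0$, pairing it with a tight item on the other side in (A.2) gives $\lambda\ge1$, and we are done.

Otherwise, put $u_\ell=v_\ell/\sigma_\ell$ for tight $\ell$. Since $0\in\partial F_\lambda(y)$, there are weights $\pi_\ell\ge0$ on the tight items, summing to one on each side, such that

$$
\bar u:=\sum_{i\in A}\pi_iu_i=-\sum_{j\in B}\pi_ju_j. \tag{A.3}
$$

For a tight pair, square the second inequality of (A.2) and divide by $\sigma_i\sigma_j$:

$$
(1-\lambda^2)\Big(\frac{\sigma_i}{\sigma_j}+\frac{\sigma_j}{\sigma_i}\Big)\le2\lambda^2+2\langle u_i,u_j\rangle.
$$

Averaging with weights $\pi_i\pi_j$ gives

$$
(1-\lambda^2)\sum_{i\in A,\,j\in B}\pi_i\pi_j\Big(\frac{\sigma_i}{\sigma_j}+\frac{\sigma_j}{\sigma_i}-2\Big)+2|\bar u|^2\le4\lambda^2-2. \tag{A.4}
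$$

The left side is nonnegative, so $\lambda^2\ge1/2$.

For sharpness, take $\Sigma=\mathrm{Id}$ with $m$ means equal to $1$, $m$ means equal to $-1$, and $k=m$. Then $z^2=2$. For any $y$, the average of $|e_\ell-y|^2$ over either side is at least $1-1/m$. Thus (A.1) forces $\lambda\sqrt{1-1/m}\le1-|q|$, and $\rho_1\le m/(2m-2)$. Let $m\to\infty$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Notation

We suppress the round index and write $\Lambda=\Sigma^{-1}$. SA uses a threshold $q+b^\top(\theta-\mu)$ that attains $M_1(p_t)$. Define

$$
U_\ell=\Sigma(e_\ell-b),\qquad \sigma_\ell^2=(e_\ell-b)^\top U_\ell,\qquad \zeta_\ell=\frac{|\mu_\ell-q|}{\sigma_\ell},\qquad w_\ell=\frac{\phi(\zeta_\ell)}{\sigma_\ell},
$$

and set $U_\ell(0)=0$. GR (Theorem 1, Corollary 1 and Appendix D.1) show that one of two cases holds:

- $(q,b)=(\mu_j,e_j)$ for some $j$. Item $j$ then contributes no loss, and we omit it from the sums of weights and scores.
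- Every $\sigma_\ell$ is positive and $b_\ell=w_\ell/\sum_iw_i$.

In both cases $b$ is a probability vector. SA maximizes the score (GR, §4.1)

$$
\psi_{ij}=\frac1{r_{ij}}\sum_\ell h_\ell\big(\gamma_{ij}[U_\ell(i)-U_\ell(j)]^2\big),\qquad
h_\ell(x)=\int_0^x\frac{\phi\big(\zeta_\ell\sigma_\ell/\sqrt{\sigma_\ell^2-v}\big)}{2\sqrt{\sigma_\ell^2-v}}\,dv,
$$

where

$$
\gamma_{ij}=\frac{\beta_{ij}^2}{1+\beta_{ij}^2\sigma_{ij}^2}\,\chi\bigg(\frac{\beta_{ij}(\mu_i-\mu_j)}{\sqrt{1+\beta_{ij}^2\sigma_{ij}^2}}\bigg).
$$

For the evaluations covered by part 1 of Assumption 1, $\gamma_{ij}\to\iota_{ij}(\theta)$.

The numerator of the integrand is at most $\phi(\zeta_\ell)$. It is at least $e^{-1/2}\phi(\zeta_\ell)$ when $v\le\sigma_\ell^2/(2+\zeta_\ell^2)$. Hence

$$
h_\ell(x)\le w_\ell x\ \text{ for }x\le\sigma_\ell^2,\qquad h_\ell(x)\ge\frac{w_\ell x}4\ \text{ for }x\le\frac{\sigma_\ell^2}{2+\zeta_\ell^2}. \tag{B.1}
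$$

We also use $\chi\le\chi(0)=2/\pi$. This follows from $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which compares the Gaussian measure of a square with that of its circumscribed disc.

### B.2. The instance

Fix $\eta\in(0,1)$ with $(1+2\varepsilon)(1-\eta)^2>1+\eta$. Let $I=2m+1$, $k=m$ and $V=\{1,\dots,2m\}$. Let $\Theta$ consist of the vectors whose coordinates differ by less than $\Delta/m$ from those of

$$
(\underbrace{\theta_0+\Delta,\dots,\theta_0+\Delta}_{m},\ \underbrace{\theta_0-\Delta,\dots,\theta_0-\Delta}_{m},\ \theta_0-L).
$$

We choose $m$ large, then $L$ large, then $\Delta$ small. In particular, $L$ is large enough that for all $\Delta\le1$,

$$
\frac{3\iota_{Ij}(\theta)}{r_{Ij}}<\frac{\beta_1^2}{16mr_1}\qquad(0\le j<I,\ \theta\in\Theta). \tag{B.2}
$$

Put

$$
\kappa=\frac2\pi\max\Big(\frac{\beta_0^2}{r_0},\frac{2\beta_1^2}{r_1}\Big),\qquad H=\frac{\kappa\Delta^2}{2m}.
$$

Assumption 1 gives $\operatorname{tr}\Lambda\le\kappa C_t+o(t)$. Statements about the run below hold for all large $t$, and $c$ denotes positive constants that do not depend on $t$.

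### B.3. Proof

**Step 1: the optimal rate.** Spend one unit of budget evenly on the ratings of $V$ or on the comparisons within $V$, whichever type attains $\kappa$. As $\Delta\to0$, the variance of each difference within $V$ tends to $4m/\kappa$ in the first case and to $(4m-2)/\kappa$ in the second. The gaps across the cutoff are at least $2\Delta(1-1/m)$.

Now divert a share $\eta/4$ of the budget evenly to all evaluations. The variances of differences involving item $I$ stay bounded as $\Delta\to0$, so those pairs do not determine $z$. For large $m$ and small $\Delta$, we obtain $\Gamma^*(\theta)\ge(1-\eta)H$.

Suppose the theorem fails on some run. Since $\sigma_{ij}^2\ge1/\Lambda_{ii}\ge c/t$, the pair attaining $z$ gives $-\log\mathrm{EOC}(p_t)\le z^2/2+O(\log t)$. Therefore

$$
z^2\ge(1+2\varepsilon)(1-\eta)HC_t. \tag{B.3}
$$

**Step 2: some clustered item is close to the threshold.** Cauchy–Schwarz gives $\sigma_\ell^2\Lambda_{\ell\ell}\ge(1-b_\ell)^2$. Let $V_0=\{\ell\in V:b_\ell\le1/2\}$, which omits at most one item of $V$. On $V_0$ we have $\sigma_\ell^2\ge c/t$.

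By Theorem 1, some affine threshold separates at radius $z/\sqrt2$, so $M_1(p_t)=O(e^{-z^2/4})$. An item of $V_0$ whose mean is not strictly on the correct side of $q$ would contribute at least $\sigma_\ell\phi(0)\ge c/\sqrt t$. Hence there is no such item.

Let $\ell_*$ minimize $\zeta_\ell$ over $V_0$, and write $\zeta_*=\zeta_{\ell_*}$ and $w_*=w_{\ell_*}$. Let $D_A$ and $D_B$ be the largest values of $|\mu_\ell-q|$ on $V_0\cap A$ and $V_0\cap B$. Then $D_A+D_B\le2\Delta(1+1/m)$. On each of these two sets, $\sum(1-b_\ell)^2\ge m-2$. Thus

$$
\operatorname{tr}\Lambda\ge\zeta_*^2(m-2)\big(D_A^{-2}+D_B^{-2}\big)\ge\frac{2(m-2)\,\zeta_*^2}{\Delta^2(1+1/m)^2}.
$$

For large $m$, this gives

$$
\zeta_*^2\le(1+\eta)HC_t. \tag{B.4}
$$

**Step 3: the distant item has negligible weight.** By the definition of $z$ and the triangle inequality, for $i,j\in V$,

$$
\sigma_{ij}\le 6\Delta/z,\qquad \sigma_{Ij}\le(L+5\Delta)/z.
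$$

Since $b$ is a probability vector, $\sigma_I\le(L+5\Delta)/z$. Step 2 gives $q-\mu_I\ge L-2\Delta\ge1$. For small $\Delta$, it follows that $\zeta_I^2\ge(1-\eta)z^2$.

By (B.3), (B.4) and the choice of $\eta$, we have $\zeta_I^2-\zeta_*^2\ge ct$. Also $w_I\le\zeta_I\phi(\zeta_I)$ and $w_*\ge\phi(\zeta_*)$. In both cases for $b$, therefore,

$$
b_I\le \frac{w_I}{w_*}\le e^{-ct},\qquad b_I^2\sum_{\ell\in V}w_\ell\le w_I. \tag{B.5}
$$

**Step 4: evaluations of the distant item have low scores.** For $\ell\in V$, let $O_\ell=\max_{i,j\in V}|U_\ell(i)-U_\ell(j)|$. Put $W=\sum_{\ell\in V}w_\ell O_\ell^2$.

Write $e_\ell-b=f+b_I(e_\ell-e_I)$. The vector $f$ is supported on $V$ and sums to zero. Consider the connected graph on $\{0,\dots,I\}$ with edge weights $\tau_{ij}$. The function $\Sigma f$, extended by zero at node $0$, is harmonic at nodes $0$ and $I$. By the maximum principle, its values at these nodes lie between its minimum and maximum on $V$.

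The second term changes $U_\ell(i)-U_\ell(j)$ by at most $b_I\sigma_{I\ell}\sigma_{ij}$. For every comparison and every infinitely repeated rating, we obtain

$$
|U_\ell(i)-U_\ell(j)|\le O_\ell+b_I. \tag{B.6}
$$

In particular, $\sigma_\ell^2=\sum_jb_j[U_\ell(\ell)-U_\ell(j)]\le O_\ell+b_I$. Hence $O_{\ell_*}\ge c/t$ and $W\ge ct^{-2}w_*$, so $w_I=o(W)$.

By (B.1), (B.5) and (B.6), any infinitely repeated evaluation of item $I$ has

$$
\psi_{Ij}\le\frac{\gamma_{Ij}(2W+3w_I)}{r_{Ij}}\le\frac{3\gamma_{Ij}W}{r_{Ij}}. \tag{B.7}
$$

**Step 5: another evaluation scores higher.** Let $\ell\in V$ maximize $w_\ell O_\ell^2$, and let $(i,j)$ be a comparison attaining $O_\ell$. Cauchy–Schwarz gives $O_\ell\le6\Delta\sigma_\ell/z$, so

$$
\phi(\zeta_\ell)\ge w_\ell O_\ell^2\ge ct^{-2}\phi(\zeta_*).
$$

Thus $2+\zeta_\ell^2\le\zeta_*^2+O(\log t)\le2z^2$. For small $\Delta$, we have $72\Delta^2\le1$ and $\beta_1^2/2\le\gamma_{ij}\le1$. The lower bound in (B.1) therefore applies to $x=\gamma_{ij}O_\ell^2$, and

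$$
\psi_{ij}\ge\frac{\beta_1^2w_\ell O_\ell^2}{8r_1}\ge\frac{\beta_1^2W}{16mr_1}.
$$

By (B.2) and (B.7), SA evaluates item $I$ only finitely often. Then $\Lambda_{II}=o(t)$, and $\sigma_{I1}^2\ge1/\Lambda_{II}$ gives $z^2=o(t)$. This contradicts (B.3). ∎

## Appendix C. Proofs of results in §4

### C.1. Proof of Theorem 3

**The guarantee.** Set $z=1$, $\lambda=\sqrt{8/9}$ and $\theta_\ell=\mu_\ell+s_\ell\xi_\ell$ with $s_\ell>0$. For $w>0$, define

$$
P_w(s)=\max_{0\le t\le1}\Big(st-\frac{wt^2}2\Big)=
\begin{cases}s^2/(2w),&s\le w,\\ s-w/2,&s>w.\end{cases}
$$

Consider $a=q+\frac{w}{4\lambda}(|\xi_B|^2-|\xi_A|^2)$, which has the form (2). For $|\xi|\le\lambda$ and $i\in A$, taking $t=|\xi_A|/\lambda$ gives

$$
a-\theta_i\le q+\lambda w/4+\lambda P_w(s_i)-\mu_i.
$$

Similarly, $\theta_j-a\le\mu_j-q+\lambda w/4+\lambda P_w(s_j)$ for $j\in B$. A separating choice of $q$ therefore exists if

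$$
F(w):=\max_{i\in A,\,j\in B}\big[\lambda G_{ij}(w)-(\mu_i-\mu_j)\big]\le0,
$$

where $G_{ij}(w)=w/2+P_w(s_i)+P_w(s_j)$.

The function $F$ is convex, decreases for $w<\min_\ell s_\ell$, and tends to infinity. Choose the unit of utility so that $w=1$ minimizes it. The maximizing pairs at $w=1$ form a product set, because the bracket is a function of $i$ plus a function of $j$. Since $\mu_i-\mu_j\ge\sigma_{ij}=(s_i^2+s_j^2)^{1/2}$, it suffices to find one maximizing pair with $\lambda G_{ij}(1)\le\sigma_{ij}$.

This inequality holds in each of two cases.

- **(a)** Suppose $s_i,s_j\le1$ and $\sigma_{ij}^2\ge1/2$. Then $G_{ij}(1)=(1+\sigma_{ij}^2)/2$, which is at most $\sigma_{ij}/\lambda$ for $\sigma_{ij}\in[1/\sqrt2,\sqrt2]$.
- **(b)** Suppose $s_i>1$ and $s_j^2\le1/2$, or the same with $i$ and $j$ exchanged. By Cauchy–Schwarz, $G_{ij}(1)=s_i+s_j^2/2\le\sigma_{ij}(1+s_j^2/4)^{1/2}\le\sigma_{ij}/\lambda$.

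We have $2G_{ij}'(1)=1-\min(1,s_i)^2-\min(1,s_j)^2$. The signs of the one-sided derivatives of $F$ at its minimum give maximizing pairs $(i,j)$ and $(i',j')$ with $\sigma_{ij}\le1\le\sigma_{i'j'}$.

If neither pair falls under (a), then $\sigma_{ij}^2<1/2$ and one of $s_{i'},s_{j'}$ exceeds $1$. One of the maximizing pairs $(i',j)$ and $(i,j')$ then falls under (b).

**Sharpness.** Let $A$ consist of one item with constant utility $1$ and $m$ items with utilities $3+\sqrt8\,\xi_i$, for $1\le i\le m$. Let $B$ consist of $m$ items with utilities $\xi_j$, for $m<j\le2m$. Then $z=1$.

Suppose a quadratic $a(\xi)$ separates at radius $\lambda\le1$. For all $i\le m<j$,

$$
a(-\lambda e_i)\le3-\sqrt8\lambda,\qquad a(\lambda e_j)\le1,\qquad a\Big(\frac{\lambda(e_j\pm e_i)}{\sqrt2}\Big)\ge\frac\lambda{\sqrt2}.
$$

Average over $i$, $j$ and the sign. The constant and quadratic parts of the third left side equal the mean of those of the first two.

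On the ball we have $|a|\le1$. The linear part $\langle\alpha,\xi\rangle$ is the odd part of $a$, so $\lambda|\alpha|\le1$. It therefore contributes $O(m^{-1/2})$ to each average. Hence

$$
\frac\lambda{\sqrt2}\le\frac{4-\sqrt8\lambda}{2}+O(m^{-1/2}),
$$

which gives $\lambda^2\le8/9+O(m^{-1/2})$. Give the constant item a small variance and let $m\to\infty$. ∎

### C.2. Supporting lemmas

**Proof of Lemma 2.** Put $f=\Sigma^{1/2}\xi$ and $f_0=0$. By piecewise linear interpolation, there is a $K$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $h_\ell=\varphi(f_\ell)$ on $S$. Let $f'_\ell=\varphi(f_\ell)-\varphi(0)$ for every $\ell$, and let $\eta=\Sigma^{-1/2}f'$. Then $\langle x_\ell,\eta\rangle-h_\ell$ is constant on $S$. By (1),

$$
|\eta|^2=\sum\tau_{ij}(f'_i-f'_j)^2\le K^2\sum\tau_{ij}(f_i-f_j)^2=K^2|\xi|^2.\qquad∎
$$

The next lemma reduces separation to uniform approximation.

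**Lemma C.1.** *Normalize so that $z=1$ and $\min_A\mu-\max_B\mu=\mu_{i_0}-\mu_{j_0}=1$, where $i_0\in A$ and $j_0\in B$. For $\varepsilon\in(0,1)$, put $\nu_i=\mu_i-\mu_{i_0}$, $S=\{i\in A:\nu_i\le2/\varepsilon\}$ and*

$$
G(\xi)=\min_{i\in S}\big(\nu_i+\langle x_i-x_{i_0},\xi\rangle\big).
$$

*Then $|x_i-x_{i_0}|\le4/\varepsilon$ on $S$. If a polynomial $P$ of degree at most $d$, with $d\ge1$, is within $\varepsilon/2$ of $G$ on the unit ball, then $z_d\ge1-\varepsilon$.*

**Proof.** The triangle inequality through $x_{j_0}$ gives $|x_i-x_{i_0}|\le\nu_i+2$ for $i\in A$, which proves the first claim.

Let $|\xi|\le1-\varepsilon$. For $i\in A\setminus S$ we have $\theta_i-\theta_{i_0}\ge\varepsilon\nu_i-2>0$, so $\min_A\theta=\theta_{i_0}+G$. Also $\theta_i-\theta_j\ge\varepsilon(\mu_i-\mu_j)\ge\varepsilon$ for $i\in A$ and $j\in B$. Thus $\theta_{i_0}+P-\varepsilon/2$ separates. ∎

### C.3. Proof of Theorem 4

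**Part 1.** Let $k=m$, with $\theta_i=1+\xi_i$ and $\theta_{m+i}=-1+\xi_i$ for $i\le m$. Then $z^2=2$ for $m\ge2$. This covariance is a decreasing limit of network covariances: set every $\tau_{\ell0}=1/2$, set $\tau_{m+i,i}=\tau$, and let $\tau\to\infty$.

Suppose a quadratic $a(\xi)$ separates at radius $\lambda$, and let $\bar\alpha$ be the average of its linear coefficients. Averaging $a(\lambda e_i)-a(-\lambda e_i)\ge2(\lambda-1)$ over $i$ gives $\lambda\bar\alpha\ge\lambda-1$. Comparing the points $\pm\lambda\mathbf 1/\sqrt m$ gives $\lambda\bar\alpha\sqrt m\le1+\lambda/\sqrt m$.

Together these imply $\lambda\le(1-m^{-1/2})^{-1}$. Hence $\rho_2^{\rm net}\le1/2$, and Theorem 1 gives equality.

**Part 2.** Suppose a sequence of network beliefs, indexed by $n$, has $z=1$ and $z_3\to1/\sqrt2$. Then $\lambda=z_1\to1/\sqrt2$. We use the notation from the proof of Theorem 1. All $o(1)$ terms are uniform over items.

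*Step 1: the items nearest the threshold have a common scale.* By (A.4), $\bar u\to0$ and $\sigma_i/\sigma_j\to1$ in probability under the weights $\pi_i\pi_j$. Choose the unit of utility so that $\sigma_\ell\to1$ in $\pi$-probability on both sides.

Fix any item $\ell$. Since $\bar u\to0$, the opposite side contains a tight item $i$ with $\sigma_i=1+o(1)$ and $\langle u_i,v_\ell\rangle\le o(1)\sigma_\ell$. Then (A.2) gives

$$
g_\ell\ge\sqrt{1+\sigma_\ell^2}-\frac1{\sqrt2}-o(1)(1+\sigma_\ell).
$$

The function $\sqrt{1+s^2}/(1+s)$ has its unique minimum on $[0,\infty]$ at $s=1$, where it equals $1/\sqrt2$. Consequently,

$$
g_\ell\le\frac{\sigma_\ell}{\sqrt2}+o(1)(1+\sigma_\ell)\quad\Longrightarrow\quad\sigma_\ell\to1\ \text{ and }\ g_\ell\to\frac1{\sqrt2}. \tag{C.1}
$$

This applies to every tight item. By (A.3), $y=\sum b_\ell x_\ell$ for the probability vector $b_\ell\propto\pi_\ell/\sigma_\ell$ on the tight items. It satisfies $b_\ell=(1/2+o(1))\pi_\ell$.

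*Step 2: a bounded cubic.* Let $S=\{\ell:\sigma_\ell\le2\}$, which contains the tight items. Define

$$
T(\xi)=\langle\eta_S(h),\xi\rangle,\qquad h_\ell=\langle v_\ell,\xi\rangle^2.
$$

This is a cubic form. On $S$ we have $|h_i-h_j|\le4|\xi|\,|\langle x_i-x_j,\xi\rangle|$, so Lemma 2 gives $|T(\xi)|\le4|\xi|^3$. By polarization, $T$ is Lipschitz on the unit ball with an absolute constant. For $\ell\in S$, the identity $v_\ell=x_\ell-\sum b_ix_i$ gives

$$
T(v_\ell)=\sigma_\ell^4-\sum_ib_i\langle v_i,v_\ell\rangle^2. \tag{C.2}
$$

*Step 3: the cubic increases the radius.* Put $\delta=z_3-1/\sqrt2+1/n$. The threshold $q+\langle y,\xi\rangle+\sqrt\delta\,T(\xi)$ cannot separate at radius $1/\sqrt2+\delta>z_3$. Hence some $\ell$ and some $\xi$ with $|\xi|\le1/\sqrt2+\delta$ satisfy

$$
\langle v_\ell,\xi\rangle-\sqrt\delta\,T(\xi)>g_\ell. \tag{C.3}
$$

If $\ell\in A$, we have replaced $\xi$ by $-\xi$ and used that $T$ is odd.

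By (C.1), $\sigma_\ell\to1$ and $g_\ell\to1/\sqrt2$. Then (C.3) forces $|\xi-v_\ell/\sqrt2|\to0$.

For tight $i$ on the side opposite to $\ell$, (A.2) gives $\langle v_i,v_\ell\rangle\ge-o(1)$. The $\pi$-average of these bounded inner products is $o(1)$, so the average of their squares is also $o(1)$. The side containing $\ell$ contributes at most $1/2+o(1)$ to the sum in (C.2). Therefore $T(v_\ell)\ge1/2-o(1)$, and $T(\xi)\ge2^{-5/2}-o(1)$.

But $g_\ell\ge\sigma_\ell/\sqrt2$ and (C.3) give $T(\xi)<\sigma_\ell\sqrt\delta\to0$. This is a contradiction.

**Part 3.** Fix $\varepsilon\in(0,1)$. By Lemma C.1, it suffices to approximate $G$ within $\varepsilon/2$ with a degree that depends only on $\varepsilon$.

Round each $\nu_i$ down to a multiple of $\varepsilon/4$. This divides $S$ into at most $1+8/\varepsilon^2$ classes. By the Weierstrass theorem, the minimum of this many bounded variables is uniformly approximable by a polynomial. It remains to approximate the minimum within one class $Q$ to any prescribed accuracy, with a degree independent of the belief.

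Fix $i_1\in Q$, and put $f_i=\langle x_{i_1}-x_i,\xi\rangle$ and $K=8/\varepsilon$. The minimum within $Q$ is an affine function minus $D=\max_{i\in Q}f_i$. On the unit ball, $|f_i|\le K$ and $0\le D\le K$. For an integer $n\ge2$, let

$$
Y=\big|\eta_Q\big(((f_i^+)^n)_{i\in Q}\big)\big|.
$$

Then

$$
D^n/K\le Y\le nD^{n-1}.
$$

The lower bound follows by taking the inner product with $x_i-x_{i_1}$ for a maximizing $i$. The upper bound is Lemma 2. Thus $Y^{1/n}\to D$ as $n\to\infty$, uniformly over the ball and over beliefs.

Fix a large $n$. Choose a polynomial $\varphi$ whose derivative is within $\delta$ of the derivative of $(t^+)^n$ on $[-K,K]$. By linearity and Lemma 2, $\widetilde Y=|\eta_Q((\varphi(f_i))_{i\in Q})|$ is within $\delta$ of $Y$.

Now $\widetilde Y^2$ is a polynomial in $\xi$ of degree at most $2\deg\varphi$, with values in $[0,(nK^{n-1}+\delta)^2]$. Take $\delta$ small and compose $\widetilde Y^2$ with a polynomial approximation of $t^{1/(2n)}$ on this interval. The result approximates $D$, and no choice of degree depended on the belief. ∎

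### C.4. Proof of Theorem 5

**Part 1.** Choose a positive integer $n_0$ with $4\log(6n_0)\le n_0\varepsilon^2$. Set $K_\varepsilon=6n_0$, $n=n_0d$ and $N=K_\varepsilon^{\,d}$.

Draw $N$ independent uniform vectors from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the probability that some pair has inner product exceeding $\varepsilon$ in absolute value is at most $N(N-1)e^{-n\varepsilon^2/2}<1$. Fix unit vectors $u_1,\dots,u_N$ with no such pair.

Polynomials of degree at most $d$ on $\mathbb R^n$ form a space of dimension $\binom{n+d}d\le(e(n_0+1))^d<N$. Hence there are numbers $c_\ell$, not all zero, with $\sum c_\ell P(u_\ell)=0$ for every such polynomial $P$. Taking $P=1$ shows that both signs occur. Define

$$
\theta_\ell=1-\langle u_\ell,\xi\rangle\ \text{ if }c_\ell<0,\qquad \theta_\ell=-1+\langle u_\ell,\xi\rangle\ \text{ if }c_\ell\ge0.
$$

Duplicate items until the first group has $k$ members and the second has $I-k$. Since $|u_i+u_j|^2\le2+2\varepsilon$ for $i\ne j$, we have $z^2\ge2/(1+\varepsilon)$.

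Suppose a polynomial $a(\xi)$ of degree at most $d$ separates at a radius $\lambda>1$. Then $a(\lambda u_\ell)<0$ when $c_\ell<0$, and $a(\lambda u_\ell)>0$ otherwise. This gives $\sum c_\ell\,a(\lambda u_\ell)>0$, which is impossible. Hence $z_d\le1$ and $z_d^2/z^2\le(1+\varepsilon)/2$. Adding a small multiple of the identity to $\Sigma$ completes the proof.

**Part 2.** Replacing $\theta$ by $-\theta$ exchanges $A$ and $B$, so we may assume $k=\bar k$. Take $G$ from Lemma C.1, and let $K=4/\varepsilon$. Define $s>0$ by $sK\sqrt{2\log(2k)}=\varepsilon/4$.

Let $Z$ be a standard Gaussian vector and $G_s(\xi)=\mathbb E\,G(\xi+sZ)$. The usual bound on a Gaussian maximum gives $|G_s-G|\le\varepsilon/4$. A change of measure and the Hermite generating function give

$$
G_s(\xi)=\mathbb E\Big[G(sZ)\,e^{\langle\xi,Z\rangle/s-|\xi|^2/(2s^2)}\Big]=\sum_{n\ge0}\mathbb E\big[G(sZ)\,H_n(\xi/s,Z)\big],
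$$

where $H_n(v,Z)=|v|^n\,\mathrm{He}_n(\langle v,Z\rangle/|v|)/n!$. Each $H_n$ is a homogeneous polynomial of degree $n$ in $v$. For fixed $v$, the $H_n$ are orthogonal, with $\mathbb EH_n^2=|v|^{2n}/n!$.

Since $G$ is $K$-Lipschitz, the Gaussian Poincaré inequality bounds the standard deviation of $G(sZ)$ by $sK\le\varepsilon/4$. Truncate the series at a degree $d\ge2e/s^2$. On the unit ball, Cauchy–Schwarz bounds the truncation error by

$$
\frac\varepsilon4\Big(\sum_{n>d}\frac{s^{-2n}}{n!}\Big)^{1/2}\le\frac\varepsilon4\Big(\sum_{n>d}2^{-n}\Big)^{1/2}\le\frac\varepsilon4.
$$

Since $s^{-2}=512\,\varepsilon^{-4}\log(2k)$, Lemma C.1 gives $\rho_d(p)\ge(1-\varepsilon)^2$ for $d\ge1024\,e\,\varepsilon^{-4}\log(2k)$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the claim. ∎
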